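\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\bbF{\mathbb{F}}
\def\bbE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cZ{\mathcal{Z}}
\def\be{\pmb{e}}
\def\HH{\mathrm{H}}
\def\T{\mathrm{T}}
\def\F{\mathrm{F}}
\def\wtd{\widetilde}
\def\what{\widehat}
\def\pjbsvd{\textsc{pjbsvd}}
\def\pjsvd{\textsc{pjsvd}}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Rounding Approach with Global Guarantees for\\
Principal Joint SVD-type Block Diagonalization}
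\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal joint SVD-type block diagonalization asks for two matrices with $k$ orthonormal columns that bring
as much as possible of the mass of $N$ given matrices into prescribed diagonal blocks. Existing iterations
aim at a stationary point, whose value can be an arbitrarily small fraction of the optimum $f_*$.
For bounded block sizes and any fixed $\epsilon>0$, we give a randomized polynomial-time algorithm that attains
$f_*/4-\epsilon M_k$ for equal blocks and $f_*/6-\epsilon M_k$ for unequal ones.
Here $M_k$, which is at most the total mass, is the average of the masses in the $k$ leading left and right
principal directions. The matrices, their number and $k$ are arbitrary.
For 1-by-1 blocks we also show that any $\rho$-approximation for $k=1$ yields a $\rho/8$-approximation for every $k$,
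whereas deflation with an exact rank-one solver can lose a factor of order $\log k$.
Both results rest on an operator inequality for orthogonalizing overlapping blocks on two sides at once.
Under complexity assumptions, none of the three concessions in the first result can be removed:
the constant factor, the additive term, and the bound on the block sizes.

\bigskip\noindent
{\bf Keywords:} joint SVD, joint block diagonalization, approximation algorithm, randomized rounding, NPDo

\smallskip\noindent
{\bf Mathematics Subject Classification} 15A18; 65F99; 68W25; 90C26
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The truncated SVD finds the dominant part of one matrix. Several matrices rarely share their singular vectors,
and their common dominant part has to be defined by an optimization problem.
This paper studies how well that problem can be solved globally.

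Let $B_{\ell}\in\bbF^{n_1\times n_2}$ for $1\le\ell\le N$, where $\bbF$ is $\mathbb{R}$ or $\mathbb{C}$. Let
$\tau_k=(k_1,\dots,k_t)$ be a partition of $k\le\min\{n_1,n_2\}$, and put
\[
b=\max_i k_i,\qquad n=\max\{n_1,n_2\},\qquad
\STM{k}{n_j}=\{U\in\bbF^{n_j\times k}:U^{\HH}U=I_k\}.
\]
Split $U=[U_1,\dots,U_t]$ and $V=[V_1,\dots,V_t]$ according to $\tau_k$. The
{\em principal joint SVD-type block diagonalization\/} (\pjbsvd) of Li, Wang, and Yang~\cite{lwy} is
\begin{equation}\label{eq:prob}
f_*:=\max_{U\in\STM{k}{n_1},\,V\in\STM{k}{n_2}}\Big\{f(U,V):=\sum_{i=1}^t g(U_i,V_i)\Big\},
\qquad g(X,Y):=\sum_{\ell=1}^N\|X^{\HH}B_{\ell}Y\|_{\F}^2 .
\end{equation}
Two cases will recur:
\begin{itemize}
\item all $k_i=1$, the principal joint SVD (\pjsvd);
\item $k=1$, the best rank-one approximation of the tensor with slices $B_{\ell}$.
\end{itemize}

For \pjsvd, Congedo, Phlypo, and Pham~\cite{cpp} proposed an alternating power iteration and Sato~\cite{sato} a
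Riemannian trust-region method. The NPDo approach of \cite{lwy} treats any $\tau_k$ by alternating polar
decompositions, and with Gauss-Seidel-type updating it increases $f$ monotonically.
These are local methods, and the experiments in \cite{lwy} end at different stationary points.
Such a point can be poor. If $B_1=\diag(1,0)$, $B_2=\diag(0,\theta)$ with $0<\theta<1$, and $k=1$, then
$(\be_2,\be_2)$ is a local maximizer of value $\theta^2$, while $f_*=1$.

The global guarantees known to us deteriorate with the size of the problem. The truncated SVD of the best
single $B_{\ell}$ attains $f_*/N$. Yang's algorithm~\cite{yang} for orthogonal tensor approximation, specialized to
real \pjsvd, guarantees $f_*/(kn)$. For the joint diagonalization of symmetric matrices, He and Kressner~\cite{hk}
bound the off-diagonal error by a polynomial multiple of the optimal error, which is informative when the
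matrices nearly commute. Dimension-free ratios are known for bilinear forms in orthonormal matrices~\cite{nrv}
and for positive semidefinite quadratic forms on one Stiefel manifold~\cite{cp}. They apply to \eqref{eq:prob} once
$V$ is fixed, but $f$ itself is quartic.

Our main result is a dimension-free guarantee for \eqref{eq:prob}. To state it, let
\begin{equation}\label{eq:Mk}
G_1=\sum_{\ell}B_{\ell}B_{\ell}^{\HH},\qquad G_2=\sum_{\ell}B_{\ell}^{\HH}B_{\ell},\qquad
M_k=\frac12\sum_{j=1}^k\big[\lambda_j(G_1)+\lambda_j(G_2)\big],
\end{equation}
with eigenvalues in decreasing order. For fixed $b$ and $\epsilon>0$, we compute in randomized polynomial time a
feasible pair with
\begin{equation}\label{eq:main}
\boxed{\;f(U,V)\ge c_{\tau}f_*-\epsilon M_k,\qquad
c_{\tau}=\begin{cases}1/4&\text{if $k_1=\dots=k_t$},\\ 1/6&\text{otherwise}\end{cases}\;}
\end{equation}
(Theorem~\ref{thm:main}). Nothing is assumed about the $B_{\ell}$, $N$, $n$ or $k$.
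Always $M_k\le\sum_{\ell}\|B_{\ell}\|_{\F}^2$. Hence, if the optimal blocks hold a fraction $\gamma$ of the
total mass, the approximation ratio is at least $c_{\tau}-\epsilon/\gamma$, however small the constant $\gamma$ is.

For \pjsvd\ there is also a purely multiplicative result. Any solver with ratio $\rho$ for $k=1$ gives ratio
$\rho/8$ for all $k$ (Theorem~\ref{thm:rankone}). Up to an absolute constant, \pjsvd\ is thus exactly as
approximable as its first pair of vectors. Deflation does not achieve this (Theorem~\ref{thm:deflation}).

The form of \eqref{eq:main} is forced (Theorem~\ref{thm:hard}). For small $\epsilon$, it is NP-hard to replace
$c_{\tau}$ by $1$ when $b=1$, or by a given constant above $1-1/e$ for all fixed $b$. The additive term cannot be
dropped under the Exponential Time Hypothesis, nor the bound on $b$ under the Small-Set Expansion Hypothesis.

The main new tool is Theorem~\ref{thm:round}. We let the blocks be random and require them to be orthogonal
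only on average. True orthogonality then has to be restored on both sides, and the two corrections are correlated.
We find a procedure for which this correlation is a function of the very operator that represents the
objective, so that it can only help.

Section~\ref{sec:frac} proves this rounding theorem. Section~\ref{sec:alg} develops the algorithm, and
section~\ref{sec:analysis} establishes the approximation guarantees. The lower bounds are in
section~\ref{sec:hard}, and section~\ref{sec:concl} lists what remains open.

{\bf Notation.}
We write $\|\cdot\|_2$ and $\|\cdot\|_{\F}$ for the spectral and Frobenius norms, and
$\langle X,Y\rangle=\Re\tr(X^{\HH}Y)$. On tuples of matrices, inner products are summed and $\|\cdot\|$ is the
resulting norm. A {\em contraction\/} is a matrix with $\|X\|_2\le1$. The symbol $\preceq$ is the semidefinite order,
$S_+$ is the positive part of a Hermitian $S$, and $\be_j$ is a coordinate vector.
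Running times count arithmetic operations, with the SVD and random sampling treated as polynomial-time primitives.

\section{Fractional Solutions}\label{sec:frac}

Block sizes are unrestricted in this section. A {\em fractional solution\/} consists of finitely supported
random pairs of contractions $(X_i,Y_i)\in\bbF^{n_1\times k_i}\times\bbF^{n_2\times k_i}$, $1\le i\le t$, such that
\begin{equation}\label{eq:frac}
\Delta_1:=I-\sum_{i=1}^t\bbE\,X_iX_i^{\HH}\succeq0,\qquad
\Delta_2:=I-\sum_{i=1}^t\bbE\,Y_iY_i^{\HH}\succeq0 .
\end{equation}
Its {\em value\/} is $\sum_i\bbE\,g(X_i,Y_i)$. A feasible pair of \eqref{eq:prob} is a fractional solution with the
same value. To go in the other direction it suffices to produce contractions, because one Gauss-Seidel sweep of
NPDo \cite{lwy} then restores orthonormality.

\begin{lemma}\label{lm:polar}
Let $U,V$ be contractions. Let $\what U$ be an orthonormal polar factor of $\nabla_Uf(U,V)$, and $\what V$ one of
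$\nabla_Vf(\what U,V)$. Then $f(\what U,\what V)\ge f(U,V)$.
\end{lemma}

\begin{proof}
The function $f(\cdot,V)$ is a nonnegative quadratic form, hence convex. So
$f(\what U,V)\ge f(U,V)+\langle\nabla_Uf(U,V),\what U-U\rangle$. The last term is nonnegative, since an orthonormal
polar factor of $H$ maximizes $\langle H,\cdot\rangle$ over contractions. The step for $V$ is the same.
\end{proof}

For $S\in\bbF^{n_1\times n_1}$ and $T\in\bbF^{n_2\times n_2}$, let $S\boxtimes T$ be the operator
$Z\mapsto SZT^{\HH}$ on $\bbF^{n_1\times n_2}$. It satisfies
\[
(S\boxtimes T)(S'\boxtimes T')=SS'\boxtimes TT',\qquad (S\boxtimes T)^*=S^{\HH}\boxtimes T^{\HH},
\]
and therefore $P\boxtimes Q\succeq0$ whenever $P,Q\succeq0$. The objective is linear in such operators:
\begin{equation}\label{eq:linear}
g(X,Y)=\sum_{\ell}\big\langle B_{\ell},\,(XX^{\HH}\boxtimes YY^{\HH})B_{\ell}\big\rangle .
\end{equation}
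Thus the value of a fractional solution is $\sum_{\ell}\langle B_{\ell},\cJ B_{\ell}\rangle$, where
\[
\cJ:=\sum_{i=1}^t\bbE\big[X_iX_i^{\HH}\boxtimes Y_iY_i^{\HH}\big]\succeq0 .
\]

Algorithm~\ref{alg:round} samples blocks one at a time. The matrices $K$ and $L$ record the room that remains on the
two sides. The algorithm looks at the $B_{\ell}$ only in its last line.

\begin{algorithm}[ht]
\caption{Rounding a fractional solution}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE a fractional solution $\{(X_i,Y_i)\}_{i=1}^t$;
\ENSURE a feasible pair of \eqref{eq:prob}.
\STATE $\beta=3/4$, $\alpha=\sqrt{2\beta-\beta^2}$, $K=I_{n_1}$, $L=I_{n_2}$, $U=0$, $V=0$;
\STATE $(m,q)=(t,\,t+2)$ if all $k_i$ are equal, and $(m,q)=(t+500,\,2t+1000)$ otherwise;
\FOR{$j=1,\dots,m$}
\STATE draw $i$ uniformly from $\{1,\dots,q\}$;
\IF{$i\le t$}
\STATE draw a fresh copy $(X,Y)$ of $(X_i,Y_i)$, and let $P=XX^{\HH}$, $Q=YY^{\HH}$;
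\STATE write $(\alpha KX,\alpha LY)$ into $(U_j,V_j)$ if all $k_i$ are equal, and into $(U_i,V_i)$ otherwise,
       replacing any earlier entry;
\ELSE
\STATE let $(P,Q)$ be $(\Delta_1,0)$ if $i=t+1$, $(0,\Delta_2)$ if $i=t+2$, and $(0,0)$ if $i>t+2$;
\ENDIF
\STATE $K\leftarrow K(I-\beta P)$, $L\leftarrow L(I-\beta Q)$;
\ENDFOR
\RETURN the pair $(\what U,\what V)$ of Lemma~\ref{lm:polar}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
Let $\kappa_{\tau}=0.278$ if all $k_i$ are equal, and $\kappa_{\tau}=0.168$ otherwise.
For Algorithm~\ref{alg:round}:
\begin{enumerate}[{\rm (a)}]
\item $U$ and $V$ are contractions;
\item $\displaystyle\bbE\sum_{i=1}^tU_iU_i^{\HH}\boxtimes V_iV_i^{\HH}\succeq\kappa_{\tau}\cJ$;
\item $\bbE f(\what U,\what V)$ is at least $\kappa_{\tau}$ times the value of the fractional solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K_j,L_j$ be the matrices after $j$ steps. The matrix $P$ drawn at step $j+1$ satisfies $0\preceq P\preceq I$, so
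\[
\alpha^2P+(I-\beta P)^2=I-\beta^2(P-P^2)\preceq I .
\]
Hence $\alpha^2K_jPK_j^{\HH}\preceq K_jK_j^{\HH}-K_{j+1}K_{j+1}^{\HH}$. The right-hand sides sum to at most $I$, and
$UU^{\HH}$ is a sum of some of the left-hand sides. The same holds for $V$, which proves (a).

We turn to (b). By \eqref{eq:frac}, every step has $\bbE P=I/q$ and $\bbE Q=I/q$. The draws with $i>t$ have
$P\boxtimes Q=0$, so $\bbE[P\boxtimes Q]=\cJ/q$. With $x=2\beta/q=3/(2q)$ we get
\begin{equation}\label{eq:Phi}
\Phi:=\bbE\big[(I-\beta P)\boxtimes(I-\beta Q)\big]=(1-x)I+\frac{\beta^2}{q}\cJ .
\end{equation}
The operator $\cZ_j=K_j\boxtimes L_j$ is a product of $j$ independent factors with mean $\Phi$, so $\bbE\cZ_j=\Phi^j$.
Expanding $\bbE[(\cZ_j-\Phi^j)\cJ(\cZ_j-\Phi^j)^*]\succeq0$ gives the first inequality in
\begin{equation}\label{eq:key}
\bbE\big[\cZ_j\cJ\cZ_j^*\big]\succeq\Phi^j\cJ\Phi^j\succeq(1-x)^{2j}\cJ .
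\end{equation}
The second holds because, by \eqref{eq:Phi}, $\Phi$ commutes with $\cJ$ and $\Phi\succeq(1-x)I\succeq0$.

A block written at step $j+1$ contributes $\alpha^4\cZ_j(P\boxtimes Q)\cZ_j^*$ to the sum in (b), unless it is replaced
later. Given the first $j+1$ steps, it survives with probability $a^{m-1-j}$, where $a=1$ for equal blocks and
$a=1-1/q$ otherwise. Since $(P,Q)$ is independent of $\cZ_j$, \eqref{eq:key} shows that the expectation in (b) is at
least $\alpha^4S\cJ$, where
\[
\alpha^4=\frac{225}{256},\qquad S=\frac1q\sum_{j=0}^{m-1}(1-x)^{2j}a^{m-1-j}.
\]

For equal blocks,
\[
S=\frac{1-(1-x)^{2t}}{3(1-x/2)} .
\]
This equals $1/3$ if $t=1$. If $t\ge2$, then $x\le3/8$, and convexity of the exponential gives
\[
(1-x)^{2t}\le e^{4x-3}\le e^{-3}(1+9.3x)\le e^{-3}+(1-e^{-3})x/2 .
\]
In both cases $S\ge(1-e^{-3})/3$, and $\alpha^4S>0.278$.

For unequal blocks, $q=2m>1000$ and $0<a-(1-x)^2<2/q$. Using $(1-1/q)^{q-1}\ge e^{-1}$,
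\[
S\ge\frac{a^m-(1-x)^{2m}}2\ge\frac{0.999\,e^{-1/2}-e^{-3/2}}2,
\]
and $\alpha^4S>0.168$. This proves (b). Item (c) follows from (a), (b), \eqref{eq:linear} and Lemma~\ref{lm:polar}.
\end{proof}

In dual form, the theorem describes $f_*$ up to a constant by a convex minimization in which the blocks are decoupled.

\begin{corollary}\label{cor:dual}
For $A,C\succeq0$ let
\[
\psi(A,C)=\tr A+\tr C+\sum_{i=1}^t\max_{X,Y}\big[g(X,Y)-\tr(X^{\HH}AX)-\tr(Y^{\HH}CY)\big],
\]
where the $i$th maximum is over contractions with $k_i$ columns. Then $f_*\le\inf\psi\le f_*/\kappa_{\tau}$.
\end{corollary}

\begin{proof}
As the $X_i,Y_i$ range over contractions, the triples
$(\sum_iX_iX_i^{\HH},\sum_iY_iY_i^{\HH},\sum_ig(X_i,Y_i))$ have a compact convex hull. The maximum of
$v+\langle A,I-P\rangle+\langle C,I-Q\rangle$ over the points $(P,Q,v)$ of this hull is $\psi(A,C)$. By the minimax
theorem, $\inf\psi$ is the largest value of a fractional solution. Now apply Theorem~\ref{thm:round}(c).
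\end{proof}

\begin{remark}
When all blocks consist of coordinate vectors, \eqref{eq:frac} is a configuration linear program, and rounding it is
the task of a contention resolution scheme \cite{bz,cvz}. Those schemes discard conflicting items, whereas here the
blocks are deformed. Bounding a product of random projections through its mean, as in the first inequality of
\eqref{eq:key}, is familiar from sequential quantum decoding \cite{glm}. The step that handles two correlated sides
is \eqref{eq:Phi}: after padding with $\Delta_1$ and $\Delta_2$, the cross term is a multiple of $\cJ$.
\end{remark}

\section{Principal Joint SVD-type Block Diagonalization}\label{sec:alg}

It remains to compute a good fractional solution. For $X$ and $Y$ with $p$ columns, put
\[
\cB(X,Y)=(X^{\HH}B_{\ell}Y)_{\ell=1}^N\in(\bbF^{p\times p})^N,\qquad
\mu(X,Y)=\tfrac12\big[\tr(X^{\HH}G_1X)+\tr(Y^{\HH}G_2Y)\big],
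\]
so that $g=\|\cB\|^2$.

\begin{lemma}\label{lm:Mk}
Contractions with at most $k$ columns satisfy $g(X,Y)\le\mu(X,Y)\le M_k$. Moreover,
\[
f_*\le M_k\le\min\Big\{\sum_{\ell}\|B_{\ell}\|_{\F}^2,\;Nf_*\Big\}.
\]
\end{lemma}

\begin{proof}
The norm $\|X^{\HH}B_{\ell}Y\|_{\F}$ is at most both $\|X^{\HH}B_{\ell}\|_{\F}$ and $\|B_{\ell}Y\|_{\F}$, so $g\le\mu$. Ky Fan's
trace inequality gives $\mu\le M_k$. Hence $f(U,V)\le\sum_i\mu(U_i,V_i)=\mu(U,V)\le M_k$.
The sum of the $k$ largest eigenvalues is subadditive, so $M_k\le\sum_{\ell}\sum_{j\le k}\sigma_j(B_{\ell})^2$.
Each inner sum is at most $\|B_{\ell}\|_{\F}^2$. It is also at most $f_*$, because the $k$ leading singular vector
pairs of $B_{\ell}$ are feasible in \eqref{eq:prob}.
\end{proof}

\subsection{A short list of candidate blocks}

For any tuple $D$,
\begin{equation}\label{eq:tangent}
2\langle D,\cB(X,Y)\rangle-\|D\|^2=g(X,Y)-\|D-\cB(X,Y)\|^2 .
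\end{equation}
The left-hand side is only quadratic in $(X,Y)$. So a good guess $D$ for an optimal diagonal block lowers the degree of
the problem from four to two. A grid of guesses would have size exponential in $N$. The next lemma gives a list whose
length does not depend on $N$.

\begin{lemma}\label{lm:list}
Given $p\le k$, $s>0$ and $0<\delta\le1$, one can sample in time polynomial in $n$, $N$ and $1/\delta$ a tuple
$D\in(\bbF^{p\times p})^N$ with $\|D\|^2\le4ps$ and the following property. For every fixed pair of contractions $X,Y$ with
$p$ columns and $\mu(X,Y)\le s$,
\[
\Pr\big[\|D-\cB(X,Y)\|^2\le\delta s\big]\ge\tfrac12(2np)^{-2048p^2/\delta^2}.
\]
\end{lemma}

\begin{proof}
Let $W_j=(G_j+\frac spI)^{-1/2}$ and $\wtd B_{\ell}=W_1B_{\ell}W_2$. Since $W_j^2\preceq\frac psI$ and $W_jG_jW_j\preceq I$,
\begin{equation}\label{eq:white}
\sum_{\ell}\wtd B_{\ell}\wtd B_{\ell}^{\HH}\preceq\frac psI,\qquad
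\sum_{\ell}\wtd B_{\ell}^{\HH}\wtd B_{\ell}\preceq\frac psI .
\end{equation}
Let $\cK$ be the convex hull of the tuples $(\wtd X^{\HH}\wtd B_{\ell}\wtd Y)_{\ell}$ with
$\|\wtd X\|_{\F}\|\wtd Y\|_{\F}\le2s$. It is compact and symmetric, and by \eqref{eq:white} its points have squared norm at
most $4ps$. It contains $D_*:=\cB(X,Y)$, because $\wtd X=W_1^{-1}X$ and $\wtd Y=W_2^{-1}Y$ satisfy
\[
\|\wtd X\|_{\F}^2+\|\wtd Y\|_{\F}^2\le2\mu(X,Y)+2s\le4s .
\]
The support function of $\cK$ is
\[
h(\Gamma):=\max_{D\in\cK}\langle\Gamma,D\rangle
=2s\,\Big\|\sum_{\ell}\overline{\Gamma}_{\ell}\otimes\wtd B_{\ell}\Big\|_2 ,
\]
and a maximizer is obtained from a leading pair of singular vectors.

Let $\Gamma$ have independent standard normal real coordinates. We use \cite[Theorem~4.1.1]{tropp}: for
$d_1\times d_2$ matrices $A_r$ and independent standard normal $\gamma_r$,
\[
\bbE\Big\|\sum_r\gamma_rA_r\Big\|_2\le\sqrt{2v\ln(d_1+d_2)},\qquad
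v=\max\Big\{\Big\|\sum_rA_rA_r^{\HH}\Big\|_2,\Big\|\sum_rA_r^{\HH}A_r\Big\|_2\Big\}.
\]
Here the $A_r$ are the matrices $\be_i\be_j^{\T}\otimes\wtd B_{\ell}$, together with their multiples by $-\sqrt{-1}$ if
$\bbF=\mathbb{C}$. By \eqref{eq:white}, $v\le2p^2/s$. Therefore
\[
\bbE h(\Gamma)\le\omega:=4p\sqrt{s\ln(2np)},
\]
and the symmetric set $\Omega=\{h\le2\omega\}$ has probability at least $1/2$.

Put $\sigma=\delta s/(16\omega)$. The procedure draws $\Gamma$ and returns $D\in\cK$ with
\begin{equation}\label{eq:proj}
\|\sigma\Gamma-D\|^2\le\min_{D'\in\cK}\|\sigma\Gamma-D'\|^2+\delta s/2 .
\end{equation}
The Frank-Wolfe method has error at most $4\,{\rm diam}(\cK)^2/(j+2)$ on this problem after $j$ steps
\cite[Theorem~1]{jaggi}. So $O(p/\delta)$ SVDs suffice.

Suppose that $\sigma\Gamma=D_*+\sigma\Gamma'$ with $\Gamma'\in\Omega$. Taking $D'=D_*$ in \eqref{eq:proj} and expanding,
\[
\|D-D_*\|^2\le2\sigma\langle\Gamma',D-D_*\rangle+\delta s/2\le4\sigma h(\Gamma')+\delta s/2\le\delta s .
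\]
With $z=D_*/\sigma$, the symmetry of $\Omega$ shows that this event has probability
\[
\Pr[\Gamma\in z+\Omega]=e^{-\|z\|^2/2}\,\bbE\big[1_{\Omega}(\Gamma)\cosh\langle z,\Gamma\rangle\big]
\ge\tfrac12e^{-\|z\|^2/2}.
\]
Finally, $\|D_*\|^2\le s$ by Lemma~\ref{lm:Mk}, so $\|z\|^2/2\le2048p^2\delta^{-2}\ln(2np)$.
\end{proof}

\begin{remark}
The Gaussian shift is the one used to prove the dual Sudakov inequality \cite{lt}, and the estimate for the
projection is the least-squares argument used in \cite{ntz}. Small nets for tensor norms appear in \cite{bh}, and Gaussian
guesses that succeed with inverse polynomial probability appear in \cite{mss}. The scaling by $W_1$ and $W_2$ makes the error of
each block proportional to its own share of $M_k$, so that the errors can be summed over any number of blocks.
\end{remark}

\subsection{The rounding approach -- pricing the blocks}

We scale the data so that $M_k=1$; the case $M_k=0$ is trivial. The constraints \eqref{eq:frac} will be enforced by
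prices, which are updated by Blackwell's rule \cite{blackwell}. For a Hermitian $S$, define
\[
\Xi(S)=S_+/\|S_+\|_{\F}\ \text{ if $S_+\ne0$},\qquad \Xi(S)=I/\|I\|_{\F}\ \text{ otherwise}.
\]

\begin{lemma}\label{lm:blackwell}
Let $Z_1,\dots,Z_J$ be Hermitian with $\|Z_j\|_{\F}\le R$, and let $S_j=Z_1+\dots+Z_j$ and $S_0=0$. If
$\langle\Xi(S_{j-1}),Z_j\rangle\le\delta$ for all $j$, and $J\ge R^2/\delta^2$, then $S_J/J\preceq2\delta I$.
\end{lemma}

\begin{proof}
The distance from $S_j$ to the negative semidefinite cone is $d_j=\|(S_j)_+\|_{\F}$. Since $S_j-(S_j)_+$ lies in that cone,
\[
d_{j+1}^2\le\|(S_j)_++Z_{j+1}\|_{\F}^2\le d_j^2+2\delta d_j+R^2 .
\]
Induction gives $d_j\le\delta j+R\sqrt j$. Hence $d_J\le2\delta J$.
\end{proof}

Given prices $\Xi=\diag(A,C,\lambda)\succeq0$ with $\|\Xi\|_{\F}=1$, and a guess $D$, a block of size $p$ has to solve
\begin{equation}\label{eq:pricing}
\max_{\|X\|_2\le1,\,\|Y\|_2\le1}\ \lambda\big[2\langle D,\cB(X,Y)\rangle-\|D\|^2\big]-\tr(X^{\HH}AX)-\tr(Y^{\HH}CY).
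\end{equation}
This is not concave, but it can be written with few constraints. We use a theorem of Bienstock
\cite[Theorem~1.3]{bienstock}, which builds on Barvinok \cite{barvinok}. Consider a feasible problem of maximizing a
real quadratic subject to a fixed number of quadratic inequalities, one of them strictly convex, with rational data.
In time polynomial in the size of the data and $\log(1/\theta)$, one can compute a point that violates each constraint
by at most $\theta$ and whose value is at least the maximum minus $\theta$.

\begin{lemma}\label{lm:pricing}
Let $p$ be fixed, $M_k=1$ and $\|D\|^2\le4p$. Contractions that solve \eqref{eq:pricing} to within $\xi>0$ can be found
in time polynomial in $n$, $N$ and $1/\xi$.
\end{lemma}

\begin{proof}
The contractions $X$ are exactly the top blocks of the matrices $\what X\in\bbF^{(n_1+p)\times p}$ with
$\what X^{\HH}\what X=I_p$, and likewise for $Y$. These conditions are $O(p^2)$ real quadratic inequalities. Add the
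redundant, strictly convex constraint $\|\what X\|_{\F}^2+\|\what Y\|_{\F}^2\le2p$. Round the coefficients of the
objective to precision $\theta$ and apply Bienstock's theorem. The result has $\|X\|_2^2,\|Y\|_2^2\le1+2p\theta$, and
we divide both matrices by $\sqrt{1+2p\theta}$. All coefficients and variables are polynomially bounded. The
total loss is therefore $\theta$ times a polynomial in $n$ and $N$, and we choose $\theta$ accordingly.
\end{proof}

\begin{algorithm}[ht]
\caption{The rounding approach for \eqref{eq:prob}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $B_1,\dots,B_N$ scaled so that $M_k=1$, the partition $\tau_k$, and $0<\epsilon<1$;
\ENSURE a feasible pair of \eqref{eq:prob}.
\STATE $\delta=\epsilon/10$, $J=\lceil t^2(2n+1)/\delta^2\rceil$;
\STATE for each $p\le b$, form a list $\cD_p$ by drawing $\lceil2(2nb)^{2048b^2/\delta^2}\ln(20t)\rceil$ independent samples
       from Lemma~\ref{lm:list} for each $s=2^{-r}$, $0\le r\le\lceil\log_2t\rceil$;
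\FOR{each $F\in\{0,\delta,2\delta,\dots\}\cap[0,1]$}
\STATE $S_0=0$, of order $n_1+n_2+1$;
\FOR{$j=1,\dots,J$}
\STATE let $\diag(A,C,\lambda)=\Xi(S_{j-1})$;
\STATE for each $i$, solve \eqref{eq:pricing} to within $\delta/t$ for every $D\in\cD_{k_i}$, and let $(X_{ij},Y_{ij})$ be
       the solution of largest value;
\STATE $Z_j=\diag\big(\sum_iX_{ij}X_{ij}^{\HH}-I,\ \sum_iY_{ij}Y_{ij}^{\HH}-I,\ F-\sum_ig(X_{ij},Y_{ij})\big)$, and $S_j=S_{j-1}+Z_j$;
\ENDFOR
\STATE let $(X_i,Y_i)=(1+2\delta)^{-1/2}(X_{ij},Y_{ij})$ with $j$ uniform in $\{1,\dots,J\}$, and keep this family if it
       satisfies \eqref{eq:frac};
\ENDFOR
\STATE take the kept family of largest value, or the zero family if none was kept;
\RETURN the best of $3000$ independent runs of Algorithm~\ref{alg:round} on this family.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} puts the pieces together. We add two comments.
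\begin{enumerate}[(1)]
\item Each $S_j$ is block diagonal, and so is its positive part. Line 6 is therefore well defined.
\item The output can serve as the initial pair of NPDo with Gauss-Seidel-type updating. By Lemma~\ref{lm:polar},
      every later iterate keeps the guarantee \eqref{eq:main}.
\end{enumerate}

\section{Approximation Analysis}\label{sec:analysis}

\subsection{With bounded block sizes}

\begin{theorem}\label{thm:main}
Fix $b\ge1$ and $0<\epsilon<1$. For any $B_1,\dots,B_N$ and any partition $\tau_k$ with blocks of size at most $b$:
\begin{enumerate}[{\rm (a)}]
\item Algorithm~\ref{alg:main} runs in time polynomial in $n$ and $N$;
\item with probability at least $0.9$, its output satisfies $f(U,V)\ge c_{\tau}f_*-\epsilon M_k$;
\item in that event, $f(U,V)\ge(c_{\tau}-\epsilon/\gamma)f_*$ whenever $f_*\ge\gamma M_k$. This condition holds if
      $f_*\ge\gamma\sum_{\ell}\|B_{\ell}\|_{\F}^2$, and also if $N\le1/\gamma$.
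\end{enumerate}
\end{theorem}

\begin{proof}
Item (a) follows from Lemmas~\ref{lm:list} and~\ref{lm:pricing}, since $t\le n$. Item (c) follows from (b) and
Lemma~\ref{lm:Mk}. We prove (b) with $M_k=1$.

Fix a maximizer $(U_*,V_*)$ with blocks $(U_{*i},V_{*i})$, and let $\mu_i=\mu(U_{*i},V_{*i})$. Then $\sum_i\mu_i\le1$.
Let $s_i$ be the smallest scale at Line 2 that is at least $\mu_i$. We have $s_i\le2\mu_i+1/t$, so $\sum_is_i\le3$.
By Lemma~\ref{lm:list}, except with probability $1/(20t)$, some $D_i\in\cD_{k_i}$ lies within squared distance $\delta s_i$ of
$\cB(U_{*i},V_{*i})$. Hence, with probability at least $0.95$,
\begin{equation}\label{eq:goodlist}
\sum_{i=1}^t\|D_i-\cB(U_{*i},V_{*i})\|^2\le3\delta .
\end{equation}

Assume \eqref{eq:goodlist}. We claim that the family chosen at Line 12 has value at least $f_*-\epsilon$. This is clear
if $f_*<3\delta$. Otherwise consider the grid point $F$ with $f_*-4\delta<F\le f_*-3\delta$. In round $j$, compare the
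choice at Line 7 with $D=D_i$ and $(X,Y)=(U_{*i},V_{*i})$. By \eqref{eq:tangent} and \eqref{eq:goodlist},
\begin{align*}
\sum_i\big[\lambda g(X_{ij},Y_{ij})&-\tr(X_{ij}^{\HH}AX_{ij})-\tr(Y_{ij}^{\HH}CY_{ij})\big]\\
&\ge\lambda(f_*-3\delta)-\tr(U_*^{\HH}AU_*)-\tr(V_*^{\HH}CV_*)-\delta\\
&\ge\lambda F-\tr A-\tr C-\delta .
\end{align*}
This says that $\langle\Xi(S_{j-1}),Z_j\rangle\le\delta$. Lemma~\ref{lm:Mk} gives $\|Z_j\|_2\le t$, and so
$\|Z_j\|_{\F}\le t\sqrt{2n+1}$. By Lemma~\ref{lm:blackwell}, $S_J/J\preceq2\delta I$.
The first two diagonal blocks of this inequality show that the family at Line 10 satisfies \eqref{eq:frac}. The last one
shows that its value is at least
\[
\frac{F-2\delta}{(1+2\delta)^2}\ge F-6\delta\ge f_*-10\delta=f_*-\epsilon .
\]
This proves the claim.

By Theorem~\ref{thm:round}, one run of Algorithm~\ref{alg:round} has a value $f\in[0,f_*]$ with
$\bbE f\ge\kappa_{\tau}f_*-\epsilon$. Let $\theta=c_{\tau}f_*-\epsilon$, which we may assume to be positive. From
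$\bbE f\le\theta+f_*\Pr[f\ge\theta]$ we obtain
\[
\Pr[f\ge\theta]\ge\kappa_{\tau}-c_{\tau}\ge1/750 .
\]
All $3000$ runs fail with probability at most $e^{-4}<0.05$, and (b) follows.
\end{proof}

\subsection{With a rank-one solver}

A {\em $\rho$-solver} takes any $N$ matrices of size $n_1\times n_2$ and returns unit vectors that attain at least
$\rho$ times the optimum of \eqref{eq:prob} for those matrices and $k=1$. For \pjsvd, such a solver can replace the lists
$\cD_p$, and the additive error disappears.

\begin{theorem}\label{thm:rankone}
Let all $k_i=1$, and let a $\rho$-solver be given. With a number of solver calls and other operations polynomial in
$n$, $N$ and $1/\rho$, one can compute a feasible pair that satisfies $f(U,V)\ge\rho f_*/8$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
Let $\delta=1/100$. We first describe the response to prices $\Xi=\diag(A,C,\lambda)\succeq0$ with $\|\Xi\|_{\F}=1$.
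Put $\nu=(\lambda+\delta)/k$. For unit vectors $u,v$ and $s\ge\nu$, write $a=u^{\HH}Au$, $c=v^{\HH}Cv$, and
\[
\pi(u,v)=\nu+a+c,\qquad
\phi_s(u,v)=s\Big(1+\frac as\Big)\Big(1+\frac cs\Big)=s+a+c+\frac{ac}s\ge\pi(u,v).
\]
Over the $k$ column pairs of a maximizer, $\pi$ sums to at most $\tr\Xi+\delta$ and $g$ sums to $f_*$. So one of these pairs,
$(u_*,v_*)$, has
\begin{equation}\label{eq:ratio}
g(u_*,v_*)/\pi(u_*,v_*)\ge f_*/(\tr\Xi+\delta).
\end{equation}

For $s=\nu,\nu(1+\delta),\nu(1+\delta)^2,\dots$, up to the first value above $3$, apply the solver to the matrices
\[
(I+A/s)^{-1/2}B_{\ell}(I+C/s)^{-1/2}.
\]
At the unit vectors proportional to $(I+A/s)^{1/2}u$ and $(I+C/s)^{1/2}v$, their objective equals $s\,g(u,v)/\phi_s(u,v)$.
The solver therefore maximizes $g/\phi_s$ to within the factor $\rho$.

For the pair $(u_*,v_*)$, let $s_0=\nu+(a+c)/2\in[\nu,3]$. Some tested $s$ lies in $[s_0,(1+\delta)s_0]$. For it,
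$ac/s\le(a+c)/2$, and so $\phi_s(u_*,v_*)\le(2+\delta)\pi(u_*,v_*)$. Among the pairs found, let $(u,v)$ have the largest
$g/\pi$, and set $w=(\tr\Xi+\delta)/\pi(u,v)$. By \eqref{eq:ratio} and $\phi_s\ge\pi$,
\begin{equation}\label{eq:wg}
w\,g(u,v)\ge\rho f_*/(2+\delta).
\end{equation}
Our response is $Z=\diag(w\,uu^{\HH}-I,\ w\,vv^{\HH}-I,\ w/k-1)$. It satisfies
\[
\langle\Xi,Z\rangle\le w\,\pi(u,v)-\tr\Xi=\delta .
\]
Also $w\le k(\sqrt{2n+1}+\delta)/\delta$, so $\|Z\|_{\F}$ is bounded by a polynomial in $n$.

By Lemma~\ref{lm:blackwell}, polynomially many rounds $j=1,\dots,J$ produce $(w_j,u_j,v_j)$ with $S_J/J\preceq2\delta I$.
Let each of the $k$ blocks equal $(u_j,v_j)$ with probability $w_j/[(1+2\delta)kJ]$, and $(0,0)$ with the remaining
probability. The last diagonal entry of $S_J$ shows that these are probabilities, and the first two blocks give
\eqref{eq:frac}. By \eqref{eq:wg}, the value of this fractional solution is at least $\rho f_*/[(2+\delta)(1+2\delta)]$.

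Algorithm~\ref{alg:round} now gives $\bbE f\ge0.135\rho f_*$. Since $f\le f_*$, one run reaches $\rho f_*/8$ with probability
at least $\rho/100$. Take the best of $\lceil300/\rho\rceil$ runs.
\end{proof}

\subsection{Rounding {\em vs.} deflation}

The usual way to use a rank-one solver is {\em deflation\/}: choose unit vectors $(u_j,v_j)$ that maximize $g$ subject to
$u_j\perp u_1,\dots,u_{j-1}$ and $v_j\perp v_1,\dots,v_{j-1}$. Such procedures are known to be suboptimal for tensors
(see, e.g., \cite{mk}). For \pjsvd\ the loss is unbounded, even with $\rho=1$. The example is a variant of Kahan's
triangular matrix~\cite{kahan}.

\begin{theorem}\label{thm:deflation}
For every power of two $k\ge4$, there is a real instance of \pjsvd\ with $N=n_1=n_2=k$ on which exact deflation attains
at most $1+\ln k$, while $f_*\ge(\ln k-1)^2/2$.
\end{theorem}

\begin{proof}
Let $H$ be a Hadamard matrix of order $k$, and let $\theta=2^{-1/(2k)}$. Put $B_{\ell}=a_{\ell}\be_{\ell}^{\T}$, where
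\[
a_{\ell}=\theta^{\ell}\Big(\sum_{r<\ell}\frac{H_{r\ell}}{\sqrt{r(r+1)}}\,\be_r+\frac{H_{\ell\ell}}{\sqrt{\ell}}\,\be_{\ell}\Big).
\]
Then $g(u,v)=\sum_{\ell}|\be_{\ell}^{\T}v|^2|u^{\HH}a_{\ell}|^2$. For $\ell\ge j$, the part of $a_{\ell}$ orthogonal to
$\be_1,\dots,\be_{j-1}$ has squared norm $\theta^{2\ell}/j$. By induction, step $j$ of deflation must choose $(\be_j,\be_j)$ up to
phases, and it gains $\theta^{2j}/j$. The total is at most $1+\ln k$.

Now take $U=H/\sqrt k$ and $V=I$. Since $1/\sqrt r\ge1/\sqrt{r(r+1)}\ge\ln(1+1/r)$, the $\ell$th column of $U$ has inner product
at least $\theta^k\ln(\ell+1)/\sqrt k$ with $a_{\ell}$. Hence
\[
f_*\ge\frac1{2k}\sum_{\ell=1}^k\ln^2(\ell+1)\ge\frac12\Big(\frac{\ln k!}k\Big)^2\ge\frac12(\ln k-1)^2 .\qedhere
\]
\end{proof}

\section{Hardness of \pjbsvd}\label{sec:hard}

Say that an algorithm {\em achieves $(c,\epsilon)$} if it runs in polynomial time and returns a feasible pair with
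$f(U,V)\ge cf_*-\epsilon M_k$. For randomized algorithms, the assumptions below are to be read in their randomized forms.
We use three known results and one hypothesis.
\begin{enumerate}[(H1)]
\item For some $\delta_0>0$, given a graph of maximum degree $3$ and an integer $k$, it is NP-hard to decide whether
      its independence number is at least $k$ or less than $(1-\delta_0)k$ \cite{bk}.
\item For every $\eta>0$ there are constants $b$ and $C$ for which the following is NP-hard. Given between $t$ and $Ct$ subsets
      of size $b$ of a set of size $tb$, decide whether $t$ of them partition it, or any $t$ of them cover at most
      $(1-1/e+\eta)tb$ points. These are the instances in the proof of \cite[Theorem~5.3]{feige}, where the numbers of
      provers and repetitions depend only on $\eta$.
\item Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates
      $\max(x\otimes y)^{\HH}W(x\otimes y)$ over complex unit vectors, for a given $W\succeq0$, within any constant factor \cite{hm}.
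\item For vertex sets $S,T$ of a graph, let $w(S,T)$ count the adjacent ordered pairs in $S\times T$. The Small-Set
      Expansion Hypothesis \cite{rs} asserts that for every $\eta>0$ there is $\zeta\in(0,1/2]$ for which the following is
      NP-hard. Given a $d$-regular graph on $n$ vertices, and $k=\zeta n$, decide whether some $k$-set has
      $w(S,S)\ge(1-\eta)dk$, or all $k$-sets have $w(S,S)\le\eta dk$.
\end{enumerate}

\begin{lemma}\label{lm:graph}
Let the $B_{\ell}$ be the matrices $\be_x\be_y^{\T}$, one for each edge $(x,y)$ of a bipartite graph. Then $f_*$ is the maximum of
$\sum_iw(S_i,T_i)$ over disjoint left sets $S_i$ and disjoint right sets $T_i$ with $|S_i|=|T_i|=k_i$.
\end{lemma}

\begin{proof}
Let $p_{xi}=(U_iU_i^{\HH})_{xx}$ and $q_{yi}=(V_iV_i^{\HH})_{yy}$. Then $f=\sum_i\sum_{(x,y)}p_{xi}q_{yi}$ is bilinear in $(p,q)$.
Both $p$ and $q$ lie in polytopes of the form
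\begin{equation}\label{eq:polytope}
p_{xi}\ge0,\qquad\sum_ip_{xi}\le1,\qquad\sum_xp_{xi}=k_i .
\end{equation}
The vertices of these transportation polytopes are integral. They are the families of disjoint sets, and coordinate
vectors realize them.
\end{proof}

\begin{theorem}\label{thm:hard}
\begin{enumerate}[{\rm (a)}]
\item For some $\epsilon>0$, it is NP-hard to achieve $(1,\epsilon)$ for \pjsvd.
\item For every $c>1-1/e$ there are $b$ and $\epsilon>0$ such that it is NP-hard to achieve $(c,\epsilon)$ with all $k_i=b$.
\item Under the Exponential Time Hypothesis, no algorithm achieves $(c,0)$ with a constant $c>0$ for $\bbF=\mathbb{C}$, even if $k=1$.
\item Under the Small-Set Expansion Hypothesis, no algorithm achieves $(c,\epsilon)$ with constants $c>\epsilon>0$ for
      unbounded block sizes, even if $t=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take a graph from (H1). Let $a_x$ be the edge incidence vector of vertex $x$, extended by private coordinates
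so that it has exactly three ones. Put $B_x=a_x\be_x^{\T}$. The Gram matrix of the $a_x$ is $3I$ plus the adjacency matrix.
Hence $\|G_1\|_2\le6$, $G_2=3I$, and $M_k\le9k/2$. We have
\[
f(U,V)=\sum_i\sum_x|V_{xi}|^2|u_i^{\HH}a_x|^2 ,
\]
where $u_i$ is the $i$th column of $U$. An independent set of size $k$ gives $f_*=3k$.

Suppose instead that the independence number is less than $(1-\delta_0)k$. By the integrality of \eqref{eq:polytope}, some optimal
$V$ selects $k$ distinct vertices. A maximal matching among them has more than $\delta_0k/2$ edges. For an edge $xy$ and
orthonormal $u,u'$,
\[
|u^{\HH}a_x|^2+|u'^{\HH}a_y|^2\le3+u^{\HH}(a_xa_x^{\T}-a_ya_y^{\T})u\le3+\sqrt8 .
\]
Each unmatched vertex contributes at most $3$. So $f_*\le3k-(3-\sqrt8)\delta_0k/2$, and any $\epsilon<(3-\sqrt8)\delta_0/9$
separates the two cases.

For (b), use (H2) with $2\eta=c-1+1/e$. The left vertices are the points. Each set gets $b$ right vertices, all adjacent to its
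points. By Lemma~\ref{lm:graph}, a partition gives $f_*=tb^2$. In general, $w(S_i,T_i)\le b\,|S_i\cap A_i|$, where $A_i$ is a
set of the system that meets $S_i$ most. As the $S_i$ are disjoint, $\sum_iw(S_i,T_i)\le b\,|A_1\cup\dots\cup A_t|$. In the
second case of (H2), therefore, $f_*\le(c-\eta)tb^2$. Finally $M_k\le Ctb^2$ by Lemma~\ref{lm:Mk}, so any $\epsilon<\eta/C$
separates the two cases.

For (c), factor $W=\sum_{\ell}{\rm vec}(B_{\ell}){\rm vec}(B_{\ell})^{\HH}$. Then
$g(u,v)=(\bar v\otimes u)^{\HH}W(\bar v\otimes u)$, and (H3) applies.

For (d), use one matrix $\be_x\be_y^{\T}$ for each adjacent ordered pair of a graph from (H4), and let $t=1$. Then $G_1=G_2=dI$ and
$M_k=dk$. In the first case, $f_*\ge(1-\eta)dk$. In the second, any two $k$-sets $S,T$ lie in a set $R$ of size $2k$. A random
$k$-subset of $R$ contains a given pair with probability at least $1/6$ when $k\ge2$. Hence $w(S,T)\le w(R,R)\le6\eta dk$, and
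$f_*\le6\eta dk$ by Lemma~\ref{lm:graph}. Choose $\eta$ so that $c(1-\eta)-\epsilon>6\eta$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Requiring the blocks of \pjbsvd\ to be orthogonal only on average changes the optimum by a factor less than $4$ for equal
blocks and less than $6$ in general. For bounded blocks this gives a polynomial-time constant-factor guarantee, up to an
additive error $\epsilon M_k$. For \pjsvd\ it reduces the problem to $k=1$ with a constant loss.

Two matters are left open. First, the constants are not shown to be optimal. For equal bounded blocks, and unless NP-hard
problems have efficient randomized algorithms, the best constant valid for all $b$ lies between $1/4$ and $1-1/e$.
Second, Theorem~\ref{thm:main} is a complexity result, and the degree of its polynomial is too large for practical use.
That cost lies in finding the fractional solution, since Algorithm~\ref{alg:round} needs only $O(t)$ matrix products and
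one NPDo sweep. It would be worth testing the method of Theorem~\ref{thm:rankone} with a fast local rank-one solver.

\end{document}
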